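\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\title{\LARGE \bf
PID Control with Gain Mapping: A Short Proof for Linear Second-Order Plants
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zhu, Yu and Liu generate the three gains of a PID controller from two positive nominal gains and a time constant $T$. Their main theorem concerns an uncertain linear second-order plant with positive input gain, whose disturbance and reference have bounded derivatives. It states that, for small $T$, the error system is input-to-state stable, its trajectory from any fixed initial state stays within $O(T)$ of the reduced and boundary-layer solutions, and its ultimate bound is proportional to $T$. Their proof invokes two theorems of singular perturbation theory. In this paper, all three conclusions are read off from one inequality, which is proved in a few lines from the variation-of-constants formula. No Lyapunov function, decoupling transformation or singular perturbation theorem is used, and the constants are explicit. The same inequality gives the transient when the integrator starts from zero, a case in which the initial state of the error system can grow like $1/T$.
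\end{abstract}

\section{INTRODUCTION}

A PID controller is easier to tune when a single parameter governs both its stability and its accuracy. The gain mapping of Zhu, Yu and Liu \cite{ZYL} provides such a parameter. It splits the controller into a nominal PD law and an uncertainty and disturbance estimator (UDE) with time constant $T$. For the linear plant of Section II and small $T$, Theorem 1 of \cite{ZYL} makes three assertions about the error system: input-to-state stability, an $O(T)$ approximation of the trajectory from each fixed initial state, and an $O(T)$ ultimate bound. The proof applies Theorems 11.4 and 11.2 of \cite{Khalil}, that is, the exponential stability theorem for singularly perturbed systems and Tikhonov's theorem on the infinite interval.

The reading of PID control as PD control with an uncertainty compensator appears earlier in \cite{ACK}. The closest earlier analysis is that of Zhong, Huang and Guo \cite{ZHG}, who use the same gain formula. They bound the estimation error by Lyapunov functions and a small-gain argument, for nonlinear plants with known input gain and zero initial tracking error. General two-time-scale systems can be treated by block diagonalization in the linear case \cite{KKO}, by localization \cite{Banasiak}, or by contraction theory \cite{CBD}.

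The purpose of this paper is a short and self-contained proof of the whole of Theorem 1 of \cite{ZYL}. The key observation is that the entire approximation error, including its slow components, is the output of a first-order filter whose gain is $O(T)$. One weighted estimate of this output gives all three assertions. The tools are classical. Small-gain estimates on finite intervals and exponential weights belong to input-output theory \cite{DV}, and making a loop gain small through a filter bandwidth is familiar from $\mathcal{L}_1$ adaptive control \cite{HC}. The contribution is the reduction of the theorem to a single use of them.

Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, $\|v\|_\infty=\sup_{t\ge0}|v(t)|$, and $(f*g)(t)=\int_0^t f(s)g(t-s)\,ds$. A function of $(t,T)$ is $O(T)$ if its norm is at most a constant times $T$ for all $t\ge0$ and all small $T>0$. A system with state $x$ and input $v$ is globally input-to-state stable (ISS) if all its solutions obey $\|x(t)\|\le\beta(\|x(0)\|,t)+\alpha(\|v\|_\infty)$, with $\beta$ of class $\mathcal{KL}$ and $\alpha$ of class $\mathcal{K}$. Its state is uniformly ultimately bounded by $\varepsilon$ if, for each $R>0$, there is a $t_R$ independent of $t_0$ such that $\|x(t_0)\|\le R$ implies $\|x(t)\|\le\varepsilon$ for $t\ge t_0+t_R$.

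\section{PROBLEM FORMULATION}

The plant studied in \cite{ZYL} is
\begin{equation}
\ddot q=u+d,\qquad d=a_1q+a_2\dot q+bu+w(t), \label{plant}
\end{equation}
with scalar output $q$, control $u$, disturbance $w$ and unknown real constants $a_1,a_2,b$. The output should follow a reference $q_d$.

\textbf{Assumption 1}: $b>-1$.

\textbf{Assumption 2}: The derivatives $\dot w$, $\dot q_d$, $\ddot q_d$ and $\dddot q_d$ exist and are bounded on $[0,\infty)$.

These are the hypotheses of \cite{ZYL}, without the restriction $b<1$ made there. With the tracking error $\tilde q=q_d-q$, the PID law is
\begin{equation}
u=K_P\tilde q+K_D\dot{\tilde q}+K_I\tilde q_I+\ddot q_d,\qquad \dot{\tilde q}_I=\tilde q. \label{pid}
\end{equation}
We allow any initial value $\tilde q_I(0)$, including the value $0$ with which the law is written in \cite{ZYL}. Two design problems are posed there.

P1: find gains that keep $\tilde q$ and $\dot{\tilde q}$ bounded from every initial state.

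P2: given $\varepsilon>0$, find gains for which eventually $|\tilde q(t)|\le\varepsilon$.

\section{THE GAIN MAPPING: ERROR SYSTEM, THEOREM AND PROOF}

\subsection{The mapping and the error system}

This subsection rederives the model of \cite{ZYL}. For $k_p,k_d,T>0$, the gain mapping is
\begin{equation}
K_P=k_p+\frac{k_d}{T},\quad K_D=k_d+\frac1T,\quad K_I=\frac{k_p}{T}. \label{map}
\end{equation}
It turns (\ref{pid}) into $u=\ddot q_d+k_p\tilde q+k_d\dot{\tilde q}-\hat d$, where
\begin{equation}
\hat d=-\frac1T\left(\dot{\tilde q}+k_d\tilde q+k_p\tilde q_I\right) \label{ude}
\end{equation}
is the UDE. Put $\tilde d=\hat d-d$, $e=[\tilde q,\ \dot{\tilde q}]^\top$, $\lambda=(1+b)/T$ and
\begin{align*}
F&=[F_1,\ F_2]=[a_1-bk_p,\ a_2-bk_d],\\
W&=a_1q_d+a_2\dot q_d+b\ddot q_d+w,\qquad u_d=\dot W.
\end{align*}
The two equations in (\ref{plant}) become
\begin{align}
\tilde d&=\ddot{\tilde q}+k_d\dot{\tilde q}+k_p\tilde q, \label{id1}\\
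\tilde d&=(1+b)\hat d+Fe-W. \label{id2}
\end{align}
By (\ref{ude}) and (\ref{id1}), $\dot{\hat d}=-\tilde d/T$. Differentiating (\ref{id2}) therefore gives $\dot{\tilde d}=-\lambda\tilde d+F\dot e-u_d$. So the state $x=[e^\top,\ \tilde d]^\top$ obeys the error system
\begin{equation}
\left\{
\begin{aligned}
\dot e&=A_1e+B_1\tilde d,\\
\dot{\tilde d}&=-\lambda\tilde d+Cx-u_d,
\end{aligned}
\right. \label{sys}
\end{equation}
where
\begin{equation*}
A_1=\begin{bmatrix}0&1\\-k_p&-k_d\end{bmatrix},\quad
B_1=\begin{bmatrix}0\\1\end{bmatrix},\quad
C=F\,[A_1,\ B_1].
\end{equation*}
This is system (34) of \cite{ZYL}, except that $u_d$ is printed there with the opposite sign, which affects no bound. Only the coefficient $\lambda$ depends on $T$. By Assumption 2, $u_d$ is bounded. The system is linear, so its solutions exist for all $t\ge0$.

Write $x(0)=x_0=[e_0^\top,\ \tilde d_0]^\top$. The reduced model $\dot e^*=A_1e^*$ and the boundary-layer model $d\hat y/d\tau=-(1+b)\hat y$, started from $e_0$ and $\tilde d_0$, give the approximation
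\begin{equation}
x^*(t)=\begin{bmatrix}e^*(t)\\ \hat y(t/T)\end{bmatrix}
=\begin{bmatrix}\exp(A_1t)\,e_0\\ \exp(-\lambda t)\,\tilde d_0\end{bmatrix}. \label{star}
\end{equation}

\subsection{Closed-loop analysis by one estimate}

Statements 1) and 2) below are Theorem 1 of \cite{ZYL}, with one threshold $\bar T$ serving for both.

\textbf{Theorem 1}: Let $b>-1$, $k_p>0$ and $k_d>0$. There are constants $\bar T,c,\mu>0$, depending only on $a_1,a_2,b,k_p,k_d$, such that for all $T\in(0,\bar T)$, all $x_0\in\mathbb{R}^3$, all bounded measurable $u_d$ and all $t\ge0$, the solution of (\ref{sys}) satisfies
\begin{equation}
\|x(t)-x^*(t)\|\le cT\big(\|x_0\|\exp(-\mu t)+\|u_d\|_\infty\big). \label{main}
\end{equation}
For $T$ in this range:

1) system (\ref{sys}) is globally ISS, and each of its trajectories is bounded;

2) for every $e_0\in\mathbb{R}^2$ and $\tilde d_0\in\mathbb{R}$,
\begin{equation}
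e(t)-e^*(t)=O(T),\quad \tilde d(t)-\hat y(t/T)=O(T), \label{OT}
\end{equation}
and both $e$ and $\tilde d$ are uniformly ultimately bounded by $(1+c\|u_d\|_\infty)T$.

\textbf{Proof}: The roots of $s^2+k_ds+k_p$ have negative real parts, so $\|\exp(A_1t)\|\le M\exp(-2\mu t)$ for some $M\ge1$, $\mu>0$ and all $t\ge0$. Set $K=M+(1+M/\mu)(1+\|C\|)$ and
\begin{equation}
\bar T=\frac{1+b}{\max\{2\mu,4K\}},\qquad c=\frac{4K(1+M)}{1+b}. \label{const}
\end{equation}
Thus $T<\bar T$ means that $\lambda>2\mu$ and $\lambda>4K$.

\emph{Step 1: the error is a filter output.} Let $\ell(t)=\exp(-\lambda t)$, $h(t)=\exp(A_1t)B_1$ and $g=Cx-u_d$. Variation of constants in (\ref{sys}) gives $\tilde d=\tilde d_0\ell+\ell*g$ and $e=e^*+h*\tilde d$. Insert the first formula into the second and use $h*\ell=\ell*h$ to get
\begin{equation}
x-x^*=\ell*f,\qquad f=\begin{bmatrix}\tilde d_0h+h*g\\ g\end{bmatrix}. \label{filter}
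\end{equation}

\emph{Step 2: the estimate.} Take $\delta>\|u_d\|_\infty$ and define the weight $r(t)=\|x_0\|\exp(-\mu t)+\delta$. Since $r(t-s)\le\exp(\mu s)r(t)$,
\begin{equation}
\int_0^t\exp(-\gamma s)\,r(t-s)\,ds\le\frac{2}{\gamma}\,r(t)\quad\text{if }\gamma\ge2\mu. \label{weight}
\end{equation}
Fix $t_1>0$ and let $N$ be the maximum of the continuous function $\|x\|/r$ on $[0,t_1]$. On this interval $|g|\le(1+\|C\|N)r$, so (\ref{weight}) with $\gamma=2\mu$ gives
\begin{equation*}
\|f\|\le Mr+\Big(1+\frac M\mu\Big)(1+\|C\|N)r\le K(1+N)r.
\end{equation*}
Then (\ref{filter}), and (\ref{weight}) with $\gamma=\lambda$, give
\begin{equation}
\|x-x^*\|\le\frac{2K}{\lambda}(1+N)\,r\quad\text{on }[0,t_1]. \label{loop}
\end{equation}
By (\ref{star}), $\|x^*(t)\|\le M\|x_0\|\exp(-\mu t)\le Mr(t)$. Hence $N\le M+\frac12(1+N)$, that is, $1+N\le2(1+M)$. Now (\ref{loop}) yields $\|x-x^*\|\le cTr$. As $t_1$ and $\delta>\|u_d\|_\infty$ were arbitrary, (\ref{main}) holds.

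\emph{Step 3: the conclusions.} Inequality (\ref{main}) contains (\ref{OT}). Adding the bound on $x^*$ and using $cT\le1+M$, we obtain
\begin{equation}
\|x(t)\|\le(1+2M)\|x_0\|\exp(-\mu t)+cT\|u_d\|_\infty, \label{iss}
\end{equation}
which proves 1). If $\|x_0\|\le R$, the first term is at most $T$ once $t\ge\mu^{-1}\ln((1+2M)R/T)$. This gives the ultimate bound, which is uniform in the starting time because (\ref{sys}) has constant coefficients. \hfill$\blacksquare$

Thus any $T<\bar T$ solves P1, and it also solves P2 if $(1+c\|u_d\|_\infty)T\le\varepsilon$. If $q_d$ and $w$ are themselves bounded, then (\ref{ude}) and (\ref{id2}) show that $\hat d$, $\tilde q_I$ and $u$ are bounded too.

\subsection{The integrator started from zero}

This subsection is a consequence of Theorem 1 and is not needed for its proof. In (\ref{OT}), the state $x_0$ is held fixed as $T\to0$. Suppose instead that $e_0$ is fixed and $\tilde q_I(0)=0$. Then (\ref{ude}) and (\ref{id2}) give
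\begin{equation}
\tilde d_0=-\lambda\sigma+Fe_0-W(0),\quad \sigma=\dot{\tilde q}(0)+k_d\tilde q(0). \label{peak}
\end{equation}
For $\sigma\ne0$ this is the initial peaking pointed out in \cite{ZYL}. Inequality (\ref{main}), ISS and the ultimate bound still apply, since $\bar T$, $c$ and $\mu$ do not depend on $x_0$. If $\sigma=0$, then $x_0$ is independent of $T$ and (\ref{OT}) applies as well. If $\sigma\ne0$, the next lemma shows that the first relation in (\ref{OT}) is false for this family of initial states, and gives its replacement.

\textbf{Lemma 1}: Let Assumptions 1 and 2 hold and $k_p,k_d>0$. Fix $e_0$, take $\tilde q_I(0)=0$ and put $\nu=\lambda-F_2$. Then
\begin{equation}
\begin{aligned}
e(t)={}&\exp(A_1t)(e_0-\sigma B_1)\\
&+\sigma\exp(-\nu t)B_1+O(T).
\end{aligned} \label{jump}
\end{equation}
In particular, $e-e^*=O(T)$ if and only if $\sigma=0$.

\textbf{Proof}: For small $T$ we have $\nu>0$ and $1/\nu=O(T)$. Substitution shows that
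\begin{equation*}
z(t)=\sigma\exp(-\nu t)\,[-1/\nu,\ \ 1,\ \ k_d-\nu-k_p/\nu]^\top
\end{equation*}
solves (\ref{sys}) with $u_d$ replaced by
\begin{equation*}
v(t)=\sigma\exp(-\nu t)\,(F_1-F_2k_d+F_2k_p/\nu).
\end{equation*}
So $x-z$ solves (\ref{sys}) with input $u_d-v$. The first two components of its initial state are $e_0-\sigma B_1+O(T)$. By (\ref{peak}), the third is $Fe_0-W(0)-\sigma(F_2+k_d-k_p/\nu)$. This input and this initial state stay bounded as $T\to0$, so (\ref{main}) applied to $x-z$ gives (\ref{jump}). For fixed $t>0$ it follows that $e(t)-e^*(t)\to-\sigma\exp(A_1t)B_1$, which is nonzero when $\sigma\ne0$. When $\sigma=0$, (\ref{jump}) reads $e-e^*=O(T)$. \hfill$\blacksquare$

The choice $\tilde q_I(0)=-\sigma/k_p$ makes $\hat d(0)=0$. Then $x_0$ is independent of $T$, and (\ref{OT}) holds for every $e_0$.

\subsection{Comparing the proofs}

The proof in \cite{ZYL} checks the hypotheses of two general theorems, and the estimates lie inside those theorems. Stability rests on a composite Lyapunov function built from the two limiting models, and (\ref{OT}) is the conclusion of Tikhonov's theorem on the infinite interval \cite{Khalil}. The standard linear route \cite{KKO} avoids nonlinear theory. However, it must first solve a Riccati equation and a Sylvester equation to decouple the system, and then compare the perturbed blocks with their limits.

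The direct argument in \cite{ZHG} uses one Lyapunov function for stability and two more for the estimation error. Like Step 2, it closes a loop of supremum bounds. It covers nonlinear plants, which we do not, but it takes $b=0$ and $e_0=0$, and the constant in its $O(T)$ term depends on the initial estimation error.

Two features shorten the present proof. First, the effect of the boundary layer on the slow state, $\tilde d_0\,h*\ell$, is just one more term passing through the filter in (\ref{filter}), so it needs no separate treatment. Second, the weight $r$ carries both the decay of the initial state and the size of the input. Stability and the ultimate bound therefore follow from the approximation estimate itself. The only facts used about differential equations are the existence of solutions of linear systems, variation of constants, and the decay of $\exp(A_1t)$. The threshold in (\ref{const}) is sufficient and has not been optimized.

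\section{ANALYTICAL EXAMPLES}

Take $a_1=a_2=b=0$, $0<T<1$ and $(k_p,k_d)=(1,2)$, a nominal pair used in the simulations of \cite{ZYL}. Then $C=0$, and (\ref{sys}) can be solved exactly.

\subsection{A ramp disturbance}

Let $w(t)=t$ and $x_0=0$, so that $u_d=1$ and $x^*=0$. Then $\tilde d(t)=-T(1-\exp(-t/T))$, and both $\tilde d(t)$ and $\tilde q(t)$ tend to $-T$ as $t\to\infty$. Hence the order $T$ cannot be improved, either in (\ref{OT}) or in the ultimate bound.

\subsection{An initial velocity error}

Let $w=0$ and $e_0=[0,\ 1]^\top$, so that $\sigma=1$. The reduced model predicts the position error $t\exp(-t)$. With $\tilde q_I(0)=-1$ we have $\tilde d\equiv0$, and the prediction is exact. With $\tilde q_I(0)=0$,
\begin{equation*}
\tilde q(t)=\frac{T\big(\exp(-t)-\exp(-t/T)\big)}{(1-T)^2}-\frac{Tt\exp(-t)}{1-T}.
\end{equation*}
This tends uniformly to zero as $T\to0$, as Lemma 1 requires, since here $e_0-\sigma B_1=0$.

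\section{CONCLUSIONS}

For the linear plant (\ref{plant}) under Assumptions 1 and 2, the main theorem of \cite{ZYL} follows from the filter identity (\ref{filter}) and one weighted estimate. The resulting inequality (\ref{main}) holds for all initial states below a single explicit threshold on $T$. It also shows that, with the integrator started from zero, the nominal tracking transient is recovered to order $T$ exactly when $\dot{\tilde q}(0)+k_d\tilde q(0)=0$.

\end{document}
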